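# Sharp Gain and Decay-Rate Limits for Inverse Optimal Boundary Feedback of PDEs with Convection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional parabolic PDEs with linear or quadratic convection, a $C^2$ reaction of at most cubic growth, and one Dirichlet input. The inverse optimal controllers of Belhadjoudja, Krstić, Maghenem and Witrant require the boundary to supply, at every instant, at least a fixed share of the decay of the $L^2$ energy $V$. We determine, up to a discrete set, the decay rates compatible with a given share, over all inputs. They form explicit bands, and finite-time convergence is impossible even with share zero.

When the reaction has no linear part, the supremum of the sustainable shares is $0.3569\ldots$ for Burgers' equation, whereas the inverse optimal Cardano-Lyapunov controller requires at least $8/9$. For counter-convection, the corresponding limit is an explicit critical gain $m^*<\sqrt{2+2\sqrt2}$. For these reactions and gains $m\ge2$ (with $m>m^*$ for counter-convection), the infimum of the cost exceeds the formal minimum $2mV$ at every nonzero state. For counter-convection with $2\le m<m^*$, no reaction and a small linear decay function, the formal minimum is attained at some nonzero states.

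## I. Introduction and Main Results

For a convective parabolic PDE under Dirichlet actuation, the derivative of the $L^2$ energy is a polynomial in the input. In [1], [2], the input is chosen as a root that gives this derivative a prescribed value. The algebra allows any gain and any decay rate, but the PDE must also have a solution that follows the prescription. In this paper, we find which gains and rates the PDE can follow. The limits apply to every input, so they cannot be removed by a better formula.

### A. Problem Statement and Prior Work

Let $\epsilon>0$ and $c_1,c_2\in\mathbb R$, and consider
$$u_t=\epsilon u_{xx}+c_1u_x-c_2(u^2)_x+\mathcal R(u),\qquad u(0,t)=v(t),\quad u(1,t)=0. \tag{1}$$
The following assumption holds throughout.

**Assumption 1.** $\mathcal R\in C^2(\mathbb R)$ and $|\mathcal R(\xi)|\le K_0(|\xi|+|\xi|^3)$ for some $K_0$. We set $\lambda:=\mathcal R'(0)$.

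We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. A *regular solution* on $[0,T)$, $0<T\le\infty$, is a solution of (1) in
$$C([0,T);L^2)\cap H^1_{\rm loc}((0,T);L^2)\cap L^2_{\rm loc}((0,T);H^2).$$
It is a *trajectory* if $\|u(t)\|\to0$ as $t\to T$, and it is *nonzero* if its initial state $u_0$ is nonzero. If $T<\infty$, we extend a trajectory by zero. The input need not be bounded or given by a feedback.

For $V:=\frac\rho2\|u\|^2$, with $\rho>0$, we have $\dot V=\phi+g$, where
$$\phi:=\rho\big(\langle u,\mathcal R(u)\rangle-\epsilon\|u_x\|^2\big),\qquad g:=\beta v-\tfrac{\rho c_1}{2}v^2+\tfrac{2\rho c_2}{3}v^3,\qquad \beta:=-\rho\epsilon u_x(0). \tag{2}$$
Given $\alpha\in\mathcal K_\infty$ and a gain $m\ge2$, the controllers of [1] solve an equation $g=-Q(u)$ for $v$. The case $m=1$ gives the controllers of [2].

**Example 1 (Quadratic convection).** Let $(c_1,c_2,\rho)=(0,1,3/2)$, so that $g=\beta v+v^3$. The Cardano-Lyapunov controller corresponds to
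$$Q=M\Big(|\phi|+\tfrac{2\sqrt3}{9}|\beta/m^2|^{3/2}+\alpha(V)\Big),\qquad M:=m^3.$$

**Example 2 (Counter-convection).** Let $(c_1,c_2,\rho)=(1,0,2)$, so that $g=\beta v-v^2$. Both controllers of [1, Theorem 2] correspond to
$$Q=M\big(|\phi|+\alpha(V)\big),\qquad M:=m^2.$$

In both examples, the cost of [1] along a trajectory is
$$\mathcal J:=m\int_0^T\Big(Q-2\phi+\frac{g^2}{Q}\Big)dt=2mV(u_0)+m\int_0^T\frac{(g+Q)^2}{Q}\,dt, \tag{3}$$
where the quotients are zero when $u(t)=0$. The second equality is the completion of squares in [1]. It identifies $2mV(u_0)$ as the minimum, provided that a closed-loop trajectory starts at $u_0$.

For $\eta\in[0,1)$, we say that a trajectory *sustains the share* $\eta$ if
$$\dot V\le0\quad\text{and}\quad g\le\eta\dot V\qquad\text{for a.e. }t. \tag{4}$$
Thus the boundary accounts for at least the fraction $\eta$ of the decay. The second inequality is equivalent to $(1-\eta)\dot V\le\phi$.

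In Examples 1 and 2, for $m\ge1$, the closed loop gives $\dot V\le\phi-M|\phi|-M\alpha(V)$. Hence every regular closed-loop solution on $[0,\infty)$ is a trajectory that sustains the share $M/(1+M)$. We ask which shares can be sustained, and at which rates.

Closed-loop well-posedness is left open in [2, Remark 2]. It is obtained in [3], on an estimated region of attraction, for different controllers that do not use state norms. Weighted norms are used in [4] to prescribe the convergence of reaction-diffusion PDEs. Known obstructions such as [5] concern large states and blow-up. Ours also occur for linear stable PDEs, which unrestricted inputs drive to zero in finite time [6].

The closest results that we know exclude superexponential decay under a fixed boundary condition, by resolvent estimates [7] or by counting zeros [8]. Here only an inequality is available at $x=0$. We borrow the use of estimates on vertical lines from Agmon and Nirenberg [7]. Frequency conditions on shifted lines are also standard for inertial manifolds [9], [10]. Our main additional ingredient is Lemma 1, which shows that the real point of each line is the extremal one. This makes the constants exact.

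### B. Main Results

The lower and upper decay rates of a trajectory are
$$\underline\mu:=\liminf_{t\to\infty}\frac{-\log\|u(t)\|}{t},\qquad \overline\mu:=\limsup_{t\to\infty}\frac{-\log\|u(t)\|}{t}.$$
Let $p:=c_1/(2\epsilon)$. For $k>0$, define
$$\mu_k:=\epsilon(k^2+p^2)-\lambda,\qquad A(k):=\int_0^1e^{-2px}\sin^2(k(1-x))\,dx,\qquad h(k):=-\frac{k\sin k\cos k}{A(k)},$$
and set
$$\Sigma_\eta:=\{\mu_k:\ k>0,\ \mu_k\ge0,\ \epsilon h(k)\ge\eta\mu_k\}. \tag{5}$$
Only values $k\in[(n-\frac12)\pi,n\pi]$, $n\ge1$, contribute. Thus $\Sigma_\eta$ lies in a union of bounded bands separated by gaps.

**Theorem 1.** *Suppose that a nonzero trajectory satisfies $g\le Kv^2$ a.e., for some constant $K$. Then $\underline\mu<\infty$. In particular, it does not reach the origin in finite time.*

**Theorem 2.** *Let $\eta\in[0,1)$.*

1. *Every nonzero trajectory that sustains the share $\eta$ has finite rates, and $[\underline\mu,\overline\mu]\subset\Sigma_\eta$.*
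2. *If $\mu_k>0$ and $\epsilon h(k)>\eta\mu_k$, then some nonzero trajectory sustains the share $\eta$ and has $\underline\mu=\overline\mu=\mu_k$.*

Since $h$ is analytic, the two parts leave only a discrete set of rates undecided.

**Theorem 3.** *In Example 1 or 2, let $m\ge2$, $\eta:=M/(1+M)$ and*
$$\mu_\alpha:=\frac M2\liminf_{\xi\downarrow0}\frac{\alpha(\xi)}{\xi}\in[0,\infty].$$
*Suppose that $\Sigma_\eta$ has no element $\mu\ge\mu_\alpha$. Then, for every $u_0\in L^2\setminus\{0\}$,*
$$\inf\mathcal J>2mV(u_0), \tag{6}$$
*where the infimum is over all trajectories starting at $u_0$.*

**Remark 1.** The hypothesis of Theorem 1 is built into inverse optimality. If $v$ minimizes the sum of $g$ and a nonnegative penalty vanishing at $v=0$, then comparison with $v=0$ gives $g\le0$. A smooth positive spatial weight in $V$ changes $g$ only by a positive factor and a multiple of $v^2$. Theorem 1 therefore also covers weighted designs such as [1, Example 4].

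### C. Examples

For $p\ge0$, let $\ell:=(1-e^{-2p})/p$, with $\ell:=2$ at $p=0$. Define
$$s^*(p):=\sup_{k>0}\frac{-k\sin2k}{2p\sin^2k+\ell k^2},\qquad \eta^*(p):=\frac{2s^*(p)}{1+s^*(p)}. \tag{7}$$
In particular, $s^*(0)=\max_{\xi>0}(-\sin\xi/\xi)=0.2172\ldots$ and $\eta^*(0)=0.3569\ldots$

**Corollary 1 (Quadratic convection).** *Consider Example 1 with $\lambda=0$ and any $\epsilon>0$.*

1. *Some nonzero trajectory sustains the share $\eta$ if $\eta<\eta^*(0)$, and none does if $\eta>\eta^*(0)$.*
2. *For $\eta>0$, these trajectories satisfy $\overline\mu\le\epsilon/\eta^2$. The supremum of their rates is asymptotic to $\epsilon/\eta^2$ as $\eta\to0$.*
3. *For every $m\ge1$, $\alpha\in\mathcal K_\infty$ and $u_0\ne0$, the Cardano-Lyapunov closed loop has no regular solution on $[0,\infty)$. If $m\ge2$, then (6) holds.*

**Corollary 2 (Counter-convection).** *Consider Example 2 with $\lambda=0$, so that $p=1/(2\epsilon)$. Some nonzero trajectory sustains the share $\eta$ if $\eta<\eta^*(p)$, and none does if $\eta>\eta^*(p)$. Let*
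$$m^*(\epsilon):=\sqrt{\frac{2s^*(p)}{1-s^*(p)}}.$$

1. *We have $m^*(\epsilon)<\sqrt{2+2\sqrt2}=2.197\ldots$, and $m^*(\epsilon)$ tends to this bound as $\epsilon\to0$.*
2. *If $m\ge2$ and $m>m^*(\epsilon)$, then (6) holds for every $\alpha\in\mathcal K_\infty$ and every $u_0\ne0$.*
3. *Let $2\le m<m^*(\epsilon)$, $\mathcal R=0$ and $\alpha(V)=\alpha_0V$, with $\alpha_0>0$ sufficiently small. Then each of the two controllers has a nonzero closed-loop trajectory, and its cost is $2mV(u_0)$.*

**Remark 2.** These limits concern shares sustained all the way to the origin. In Example 1 with $\mathcal R=0$, the function $u=-a(t)(1-x)$ with $a>0$ and $\dot a=-2a^2$ is a trajectory, and $g/\dot V=1-3\epsilon/(2a)$. Its share is close to one while $a\gg\epsilon$, and is eventually negative. Corollary 1 covers the reaction $0.01u^3$ simulated in [2], but it does not exclude useful transients.

## II. Proof of the Main Results

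### A. Preliminaries

After rescaling time, we may assume that $\epsilon=1$:
$$u_t=u_{xx}+2pu_x-\gamma(u^2)_x+\mathcal R(u),\qquad \gamma\in\mathbb R. \tag{8}$$
This divides $\phi$, $g$, $Q$, $\alpha$, $\mathcal R$ and all rates by $\epsilon$, and preserves (3) and (4).

For $w\in H^1$ with $w(1)=0$, we use
$$\|w\|\le\|w\|_\infty\le\|w'\|,\qquad \|w\|_\infty^2\le2\|w\|\|w'\|. \tag{9}$$
We give $H^{-1}(0,1)$ the Hilbert norm $\|f\|_{-1}:=\min\{\|F\|:F'=f\}$, so that $\|f\|_{-1}\le\|f\|_{L^1}$. Let
$$\mathcal N(u):=-\gamma(u^2)_x+\mathcal R(u)-\lambda u.$$
Assumption 1 gives $|\mathcal R(\xi)-\lambda\xi|\le C(\xi^2+|\xi|^3)$. Hence, on bounded subsets of $L^2$,
$$\|\mathcal N(u)\|_{-1}\le C\|u\|\|u\|_\infty,\qquad |\langle u,\mathcal R(u)-\lambda u\rangle|\le C\|u\|\|u\|_\infty^2. \tag{10}$$

For complex $k=a+ib$, define
$$D(k):=\operatorname{Re}\big(k\cos k\,\overline{\sin k}\big)=\tfrac12(a\sin2a+b\sinh2b),\qquad G(b):=\int_0^{|b|}2\xi\sinh^2\xi\,d\xi.$$

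**Lemma 1.** *If $k\ne0$ and $\operatorname{Re}k^2\le0$, then $D(k)>0$. If $\operatorname{Re}k^2=k_0^2$ with $k_0>0$, then*
$$D(k)\ge D(k_0)+G(b),\qquad |\sin ky|\ge|\sin k_0y|\quad(0\le y\le1).$$

*Proof.* In the first case, $b\ne0$ and $b\sinh2b>2b^2\ge2a^2\ge-a\sin2a$.

In the second case, we may take $a=\sqrt{k_0^2+\tau}$ and $b=\sqrt\tau$, with $\tau\ge0$. Then
$$2\frac{dD}{d\tau}=\frac{\sin2a}{2a}+\frac{\sinh2b}{2b}+\cos2a+\cosh2b\ge2\sinh^2b.$$
Since $|\sin ky|^2=\sin^2ay+\sinh^2by$, we also have
$$\frac d{d\tau}|\sin ky|^2=y\Big(\frac{\sin2ay}{2a}+\frac{\sinh2by}{2b}\Big)\ge0.$$
Integrating from $\tau=0$ proves both claims. ∎

### B. Proof of Theorem 1

We first reduce the problem to a heat equation with a bounded potential, and then prove a Carleman estimate. Fix $0<t_0<t_1<T$. The hypothesis implies
$$vu_x(0)\ge-C(v^2+|v|^3). \tag{11}$$

#### Step 1. The Trajectory is Bounded on $[t_0,T)$

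We use the Moser-Alikakos iteration [11]. Note that $u\in C((0,T);H^1)$ and that $\|u(t)\|$ is bounded. For $q=2^j\ge2$, set $y_q:=\int_0^1u^q\,dx$. For $q\ge4$, let $U:=u^{q/2}\ge0$. Then
$$\dot y_q=-\tfrac{4(q-1)}q\|U_x\|^2-qv^{q-1}u_x(0)-2pv^q+\tfrac{2\gamma q}{q+1}v^{q+1}+q\int_0^1u^{q-1}\mathcal R(u)\,dx.$$
The last term is at most $K_0q(1+\|u\|^2)\|U\|_\infty^2$. Moreover,
$$|v|^{q+1}\le(q+1)\int_0^1u^q|u_x|\,dx\le3\|u\|\|U\|_\infty\|U_x\|.$$
Using (11) and Young's inequality, we find, with $C$ independent of $q$,
$$\dot y_q+y_q\le-2\|U_x\|^2+Cq^2\|U\|_\infty^2.$$
By (9), $\|U\|^2\le y_{q/2}\|U_x\|$, and therefore $\|U\|_\infty^2\le2y_{q/2}^{1/2}\|U_x\|^{3/2}$. Young's inequality now gives
$$\dot y_q+y_q\le Cq^8y_{q/2}^2,\qquad C\ge1.$$
Hence $S_q:=\max\{\|u(t_0)\|_\infty,\sup_{t\ge t_0}y_q^{1/q}\}$ satisfies $S_q\le(Cq^8)^{1/q}S_{q/2}$. The product of these factors converges and $S_2<\infty$, so $u$ is bounded.

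#### Step 2. Removal of the Convection

We use a variant of the Hopf-Cole transformation:
$$\Theta:=\int_x^1u\,dy-\int_0^1y^2u\,dy,\qquad z:=ue^{px+\gamma\Theta}.$$
Since $\Theta$ is bounded, $\|z\|$ and $\|u\|$ are comparable. With $J:=u_x+2pu-\gamma u^2$, equation (8) reads $u_t=J_x+\mathcal R(u)$. Thus $\Theta_t=-J+\theta$, where
$$\theta:=2\int_0^1yJ\,dy+\int_x^1\mathcal R(u)\,dy-\int_0^1y^2\mathcal R(u)\,dy.$$
The function $\theta$ is bounded on $[t_0,T)$, because $\int_0^1yu_x\,dy=-\int_0^1u\,dy$. Differentiating, we obtain
$$z_x=(u_x+pu-\gamma u^2)e^{px+\gamma\Theta},\qquad z_t-z_{xx}=\Big(\frac{\mathcal R(u)}u+\gamma\theta-p^2\Big)z,$$
where the quotient is $\lambda$ at $u=0$. By Step 1 and (11), there is a constant $C_1$ such that, on $(t_0,T)$,
$$z_t=z_{xx}+c(x,t)z,\qquad |c|\le C_1,\qquad z(1)=0,\qquad z(0)z_x(0)\ge-C_1z(0)^2. \tag{12}$$

#### Step 3. An Estimate Between the Bands

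Let $k_0:=(n+\frac14)\pi$, $\mu:=k_0^2$ and $\Lambda>0$. For $\omega\in\mathbb R$ and complex $w\in H^2$ with $w(1)=0$, set $f:=(i\omega-\mu)w-w''$. We claim that, for $n$ large depending only on $\Lambda$,
$$\mu\|w\|^2-\|w'\|^2+\operatorname{Re}\langle f,w\rangle+\Lambda\big(|w(0)|^2+\|w\|^2\big)\le\|f\|^2. \tag{13}$$
Integration by parts shows that the first three terms add up to $\operatorname{Re}(w'(0)\overline{w(0)})$.

Let $k=a+ib$ satisfy $k^2=\mu-i\omega$. Lemma 1 gives $|\sin k|^2\ge\frac12$. Since $|\sin ky|^2\le1+|\sin k|^2$ on $[0,1]$, the function $\varphi:=\sin(k(1-x))/\sin k$ satisfies $|\varphi|\le2$.

The difference $w-w(0)\varphi$ solves the Dirichlet problem for $-\partial_x^2-k^2$ with source $f$. The distance from $k^2$ to $\{j^2\pi^2:j\ge1\}$ is at least $k_0/2$. Therefore
$$\|w\|^2\le8|w(0)|^2+8k_0^{-2}\|f\|^2.$$
Green's formula gives $w'(0)=-k\cot k\;w(0)+\int_0^1f\varphi\,dx$, so
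$$\operatorname{Re}(w'(0)\overline{w(0)})\le\big(2-\operatorname{Re}(k\cot k)\big)|w(0)|^2+\tfrac12\|f\|^2.$$
Finally, by Lemma 1,
$$\operatorname{Re}(k\cot k)=\frac{D(k)}{|\sin k|^2}\ge\frac{k_0/2+G(b)}{\cosh^2b}.$$
Since $G(b)/\cosh^2b\to\infty$ as $|b|\to\infty$, the right-hand side tends to infinity with $n$, uniformly in $b$. Inequality (13) holds once it exceeds $2+9\Lambda$ and $k_0^2\ge16\Lambda$.

#### Step 4. Superexponential Decay is Impossible

Suppose that $\underline\mu=\infty$, which includes the case $T<\infty$. By (9) and (12),
$$\frac d{dt}\|z\|^2+\|z_x\|^2\le C\|z\|^2.$$
Hence $e^{\mu t}z\in L^2(t_0,\infty;H^1)$ for every $\mu$.

Take a smooth $\chi(t)$ equal to zero for $t\le t_0$ and to one for $t\ge t_1$. Then $Z:=\chi e^{\mu t}z$ satisfies
$$Z_t-\mu Z-Z_{xx}=F:=cZ+\dot\chi e^{\mu t}z$$
in distributions on $(0,1)\times\mathbb R$. No term appears at a finite $T$, because $\|z(t)\|\to0$ there. We apply (13) to the Fourier transform of $Z$ in time. Plancherel's theorem gives
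$$\int\big(\mu\|Z\|^2-\|Z_x\|^2+\langle F,Z\rangle\big)dt+\Lambda\int\big(Z(0)^2+\|Z\|^2\big)dt\le\int\|F\|^2dt.$$
On $(t_0,T)$, the first integrand equals $\frac12\frac d{dt}\|Z\|^2+Z(0)Z_x(0)$. By (12), its integral is at least $-C_1\int Z(0)^2dt$. Choosing $\Lambda:=1+C_1+2C_1^2$, we obtain
$$\int_{t_1}^\infty e^{2\mu(t-t_1)}\|z\|^2dt\le2\int_{t_0}^{t_1}\dot\chi^2\|z\|^2dt.$$
Letting $n\to\infty$ shows that $z=0$ for $t>t_1$. Since $t_1$ can be arbitrarily small, $u_0=0$, which is a contradiction. ∎

### C. Proof of Theorem 2

We establish the restriction on the rates in a larger class, which is needed for Theorem 3. An *$\eta$-solution* is a distributional solution of (8) in $L^\infty(0,\infty;L^2)\cap L^2_{\rm loc}((0,\infty);H^1)$, with $u(1,t)=0$, such that:

- $\|u(t)\|$ agrees a.e. with a nonincreasing function tending to zero, which we use to define $\underline\mu$ and $\overline\mu$;
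- $(1-\eta)\dot V\le\phi$ in distributions on $(0,\infty)$.

By Theorem 1, a nonzero trajectory satisfying (4) has $T=\infty$. It is therefore an $\eta$-solution.

Let $u$ be an $\eta$-solution, $\mu\ge0$, and $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$. Define
$$W:=\chi e^{\mu t}u,\qquad \mathcal E:=\int(|\dot\chi|+\dot\chi^2)e^{2\mu t}\|u\|^2dt,\qquad B[w]:=\|w'\|^2-\big(\lambda+(1-\eta)\mu\big)\|w\|^2.$$
Testing $(1-\eta)\dot V\le\phi$ against $\chi^2e^{2\mu t}$ and using (10), we get
$$\int B[W]\,dt\le C\int\|u\|\|W\|_\infty^2dt+\mathcal E. \tag{14}$$
Equation (8) and estimate (10) also give
$$\int\|W_t-W_{xx}-2pW_x-(\mu+\lambda)W\|_{-1}^2dt\le C\int\|u\|^2\|W\|_\infty^2dt+2\mathcal E. \tag{15}$$
The constants do not depend on $\mu$ or $\chi$.

#### Step 1. Coercivity Outside $\Sigma_\eta$

Let $\mu\ge0$ with $\mu\notin\Sigma_\eta$. We claim that there are $\delta,C>0$ such that
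$$\delta\|w'\|^2\le B[w]+C\|f\|_{-1}^2,\qquad f:=(i\omega-\mu-\lambda)w-w''-2pw', \tag{16}$$
for all $\omega\in\mathbb R$ and all complex $w\in H^1$ with $w(1)=0$.

First, we show that $B[w]>0$ if $f=0$ and $w\ne0$. Let $k^2:=\mu+\lambda-p^2-i\omega$. If $k\ne0$, then $w=e^{-px}\sin(k(1-x))$ up to a constant factor. Integration by parts gives
$$B[w]=-\operatorname{Re}(w'(0)\overline{w(0)})-p|w(0)|^2+\eta\mu\|w\|^2=D(k)+\eta\mu\|w\|^2. \tag{17}$$
If $\operatorname{Re}k^2\le0$, this is positive by Lemma 1. If $\operatorname{Re}k^2=k_0^2>0$, then $\mu=\mu_{k_0}$, and Lemma 1 gives
$$B[w]\ge D(k_0)+\eta\mu A(k_0)=A(k_0)\big(\eta\mu-h(k_0)\big)>0.$$
If $k=0$, then $w=e^{-px}(1-x)$ up to a factor, and $B[w]=1+\eta\mu\|w\|^2>0$.

Now suppose that (16) fails. Then there are $\omega_n$ and $w_n$ such that
$$\|w_n'\|=1,\qquad B[w_n]+n\|f_n\|_{-1}^2<1/n.$$
Since $B[w_n]$ is bounded, $f_n\to0$ in $H^{-1}$. Along a subsequence, $w_n\to w$ uniformly and weakly in $H^1$, and one of two cases occurs.

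- If $|\omega_n|\to\infty$, then $w=0$, because $\omega_nw_n$ is bounded in $H^{-1}$. Hence $B[w_n]\to1$, a contradiction.
- If $\omega_n\to\omega$, the equation gives $w_n''\to w''$ in $H^{-1}$. The means $-w_n(0)$ of $w_n'$ also converge, so $w_n'\to w'$ in $L^2$. Then $w\ne0$ solves the homogeneous equation and $B[w]\le0$, again a contradiction.

#### Step 2. The Rates Belong to $\Sigma_\eta$

Keep $\mu\ge0$ outside $\Sigma_\eta$, and set $I_j:=\int_j^{j+1}e^{2\mu t}\|u\|^2dt$. For integers $n>j+1$, take $\chi$ supported in $(j,n+1)$, equal to one on $[j+1,n]$, and with $|\dot\chi|\le2$. Plancherel's theorem, (9) and (14)–(16) give
$$\delta\int\|W_x\|^2dt\le C\int\|u\|\|W_x\|^2dt+C(I_j+I_n).$$
Since $\|u(t)\|\to0$, the first term on the right is absorbed for all large $j$. Therefore
$$\sum_{j<i<n}I_i\le C_2(I_j+I_n). \tag{18}$$

If $\liminf I_n<\infty$, then (18) shows that $\sum I_i$ converges. Letting $n\to\infty$ gives $\sum_{i>j}I_i\le C_2I_j$, so the tails of the series decay geometrically. Since $\|u\|$ is nonincreasing, $\underline\mu>\mu$.

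If $I_n\to\infty$, fix $j$. For large $n$, we have $\sum_{j<i<n}I_i\le2C_2I_n$. The partial sums therefore grow at least geometrically, and so does $I_n$. Monotonicity of $\|u\|$ now gives $\overline\mu<\mu$.

As $\underline\mu\ge0$, every $\eta$-solution satisfies
$$[\underline\mu,\overline\mu]\cap\mathbb R\subset\Sigma_\eta. \tag{19}$$
For a nonzero trajectory satisfying (4), Theorem 1 gives $\underline\mu<\infty$. Since $\Sigma_\eta$ contains no half-line, $\overline\mu<\infty$ as well. This proves part 1.

#### Step 3. Attainment of the Rates

Let $\mu:=\mu_k>0$ and $h(k)>\eta\mu$. Then $\sin k\ne0$. Set
$$\psi:=e^{-px}\sin(k(1-x)),\qquad r:=-p-k\cot k.$$
Consider $\mathcal Aw:=-w''-2pw'-\lambda w$ on the domain
$$\mathcal D:=\{w\in H^2:w'(0)=rw(0),\ w(1)=0\}.$$
This operator is self-adjoint for the weight $e^{2px}$, its spectrum is discrete, and $\mathcal A\psi=\mu\psi$.

Choose $\nu\in(\mu,2\mu)$ outside the spectrum. By the Fourier transform, $\partial_t+\mathcal A-\nu$ is an isomorphism from
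$$Y:=H^1(\mathbb R;L^2)\cap L^2(\mathbb R;\mathcal D)\subset C_b(\mathbb R;H^1)$$
onto $L^2(\mathbb R;L^2)$. Following the Lyapunov-Perron method, we seek a solution of (8) for $t\ge0$ in the form
$$u=\sigma e^{-\mu t}\psi+e^{-\nu t}y,\qquad y=(\partial_t+\mathcal A-\nu)^{-1}\big[\mathbf 1_{t>0}\,e^{\nu t}\mathcal N(u)\big],$$
with $\sigma>0$ small. On bounded subsets of $H^1$, for functions vanishing at $x=1$,
$$\|\mathcal N(u)-\mathcal N(\tilde u)\|\le C(\|u_x\|+\|\tilde u_x\|)\|u_x-\tilde u_x\|.$$
On the ball $\|y\|_Y\le\sigma$, we have $\|u_x(t)\|\le C\sigma e^{-\mu t}$. Since $\nu<2\mu$, the map defining $y$ is bounded there by $C\sigma^2$ and has Lipschitz constant at most $C\sigma$. For small $\sigma$, it has a fixed point, and
$$\sigma^{-1}e^{\mu t}u(t)=\psi+O(\sigma)\quad\text{in }H^1,\text{ uniformly in }t\ge0.$$
Thus $\underline\mu=\overline\mu=\mu$. Using $u_x(0)=rv$, and (17) with $\eta=0$, we find
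$$\frac g{2V}=-h(k)+O(\sigma),\qquad \frac\phi{2V}=h(k)-\mu+O(\sigma). \tag{20}$$
Hence $\dot V/(2V)=-\mu+O(\sigma)$, and (4) holds for small $\sigma$. ∎

### D. Proof of Theorem 3

A limit of trajectories need not be regular. We therefore first exclude superexponential decay for $\eta$-solutions with $\eta>0$, and then pass to the limit in a minimizing sequence.

#### Step 1. An Estimate Without Boundary Conditions

We claim that, for every $\delta>0$, there is $C_\delta$ such that
$$\mu\|w\|^2\le(1+\delta)\|w'\|^2+C_\delta\|(i\omega-\mu)w-w''\|_{-1}^2 \tag{21}$$
for all $\mu\ge C_\delta$, $\omega\in\mathbb R$ and $w\in H^1$.

Write $k^2=\mu-i\omega$ with $a=\operatorname{Re}k\ge|k|/\sqrt2$. Write also $-w''-k^2w=F'$, with $\|F\|$ minimal. Fix $L>2$. If $|k|\ge L$, we can partition $[0,1]$ into intervals $I$ with $L\le|k||I|\le2L$.

On $I=[x_0,x_1]$, the particular solution
$$w_1(x):=-\int_{x_0}^x\cos(k(x-y))F(y)\,dy$$
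satisfies $|k|\|w_1\|_I+\|w_1'\|_I\le C_L\|F\|_I$, where the norms are those of $L^2(I)$. The remainder is $w_0:=w-w_1=w_++w_-$, with $w_\pm$ a multiple of $e^{\pm ikx}$. We have
$$|\langle e^{ikx},e^{-ikx}\rangle_I|\le\frac1a\le\frac{2|I|}L,\qquad \|e^{ikx}\|_I\|e^{-ikx}\|_I\ge|I|.$$
Since $w_0'=ik(w_+-w_-)$, it follows that
$$|k|^2\|w_0\|_I^2\le\frac{L+2}{L-2}\|w_0'\|_I^2.$$
We choose $L$ large, add $w_1$ using Young's inequality, and sum over the intervals. Since $\mu\le|k|^2$, this proves (21).

#### Step 2. An $\eta$-Solution with $\eta>0$ and $\underline\mu=\infty$ Vanishes

Choose $\delta>0$ with $(1+2\delta)(1-\eta)<1-\delta$. Plancherel's theorem, (15), (21) and $\|W_x\|_{-1}\le\|W\|$ give, after using (9) and Young's inequality,
$$\mu\int\|W\|^2dt\le(1+2\delta)\int\|W_x\|^2dt+C\int\|W\|^2dt+C\mathcal E.$$
Similarly, (14) gives
$$(1-\delta)\int\|W_x\|^2dt\le\big((1-\eta)\mu+C\big)\int\|W\|^2dt+\mathcal E.$$
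Thus $\int\|W\|^2dt\le C\mathcal E$ for all large $\mu$, with $C$ independent of $\mu$ and $\chi$.

Let $\chi$ rise from zero to one on a fixed interval $[t_0,t_1]\subset(0,\infty)$, and return to zero on $[n,n+1]$ with $|\dot\chi|\le2$ there. Since $\underline\mu=\infty$, the contribution of $[n,n+1]$ to $\mathcal E$ vanishes as $n\to\infty$. Hence $\int_{t_1}^\infty e^{2\mu(t-t_1)}\|u\|^2dt$ stays bounded as $\mu\to\infty$. Since $t_1>0$ is arbitrary, $u=0$ a.e.

#### Step 3. The Formal Minimum Cannot be Approached

Suppose that trajectories $u^n$ start at $u_0\ne0$ and that their costs tend to $2mV(u_0)$. Since $M\ge4$, we have $Q-2\phi\ge Q/2$, so $\int Q\,dt$ is bounded in $n$. By (3) and the Cauchy-Schwarz inequality, $e_n:=|g+Q|$ tends to zero in $L^1(0,\infty)$. Along $u^n$,
$$\dot V\le-M\alpha(V)+e_n,\qquad (1-\eta)\dot V\le\phi+e_n. \tag{22}$$

The first inequality bounds $u^n$ in $L^\infty(0,\infty;L^2)$. Fix $\tau<\infty$. The bound on $\int|\phi|\,dt$, together with (9) and (10), bounds $u^n$ in $L^2(0,\tau;H^1)$. The extensions by zero solve (8) in distributions, so $u^n_t$ is bounded in $L^2(0,\tau;H^{-1})$.

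By the Aubin-Lions-Simon theorem [12, Corollary 4], these three bounds imply relative compactness in $L^2(0,\tau;L^2)$ and in $C([0,\tau];H^{-1})$. A diagonal subsequence therefore converges to some $u$ in both spaces, weakly in $L^2(0,\tau;H^1)$, and a.e., for every $\tau$.

By (9), $\int_0^1w^6dx\le4\|w\|^4\|w'\|^2$, so $u^n$ is bounded in $L^6((0,1)\times(0,\tau))$. Vitali's theorem then gives convergence of $(u^n)^2$, $\mathcal R(u^n)$ and $u^n\mathcal R(u^n)$ in $L^1((0,1)\times(0,\tau))$. Thus $u$ solves (8). Using also the weak lower semicontinuity of the gradient term, we pass to the limit in (22):
$$\dot V\le-M\alpha(V),\qquad (1-\eta)\dot V\le\phi\qquad\text{in distributions}.$$
Hence $u$ is an $\eta$-solution with $\underline\mu\ge\mu_\alpha$. By (19) and the hypothesis, $\underline\mu=\infty$, so $u=0$ by Step 2. But $u$ is continuous in $H^{-1}$ and starts at $u_0\ne0$. This contradiction and (3) prove (6). ∎

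## III. Computation of the Critical Gains

We now prove the corollaries, with $\lambda=0$ and in the original time scale. Direct integration gives
$$4(k^2+p^2)A(k)=2p\sin^2k+\ell k^2-k\sin2k.$$
If $s(k)$ denotes the quotient maximized in (7), it follows that
$$\frac{\epsilon h(k)}{\mu_k}=\frac{2s(k)}{1+s(k)}.$$
Therefore $\Sigma_\eta$ is empty for $\eta>\eta^*(p)$, while the second part of Theorem 2 applies for $\eta<\eta^*(p)$. This proves the statements on sustainable shares in both corollaries.

*Proof of Corollary 1.* Here $p=0$ and
$$h(k)=\frac{-2k^2\sin2k}{2k-\sin2k}\le k.$$
Thus $h(k)\ge\eta k^2$ forces $k\le1/\eta$, that is, $\mu_k\le\epsilon/\eta^2$. At $k=(n-\frac14)\pi$, we have $h(k)=2k^2/(2k+1)$, which exceeds $\eta k^2$ whenever $k<1/\eta-\frac12$. Taking the largest such $k$ proves part 2.

Since $s(k)>0$ requires $k>\pi/2$, we have $s^*(0)\le1/\pi<1/3$. Hence $\eta^*(0)<\frac12\le M/(1+M)$ for every $m\ge1$. Part 3 follows from Theorems 2 and 3. ∎

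*Proof of Corollary 2.* The arithmetic-geometric mean inequality gives
$$2p\sin^2k+\ell k^2=(2p+\ell k^2)\sin^2k+\ell k^2\cos^2k\ge k|\sin2k|\sqrt{2p\ell+\ell^2k^2}.$$
Again only $k>\pi/2$ matters. Since $2p\ell=2-2e^{-2p}$ and $\ell\ge2e^{-p}$, we obtain
$$s^*(p)\le\big(2+(\pi^2-2)e^{-2p}\big)^{-1/2}<1/\sqrt2.$$
For $k=\pi-\pi/(\sqrt2\,p)$ and $p\to\infty$, the numerator and denominator of $s(k)$ are asymptotic to $\sqrt2\pi^2/p$ and $2\pi^2/p$, respectively. Hence $s^*(p)\to1/\sqrt2$, which proves part 1.

Let $\eta:=m^2/(1+m^2)$. Then $m>m^*(\epsilon)$ is equivalent to $\eta>\eta^*(p)$, so Theorem 3 gives part 2.

For part 3, the equation is linear, and $u=\pm e^{-\mu_kt-px}\sin(k(1-x))$ are trajectories. Along them,
$$g=-2\epsilon h(k)V,\qquad \phi=-2(\mu_k-\epsilon h(k))V<0.$$
The closed-loop equation $g=-M(|\phi|+\alpha_0V)$ therefore reads
$$\alpha_0=\frac2\eta\big(\epsilon h(k)-\eta\mu_k\big).$$
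The right-hand side is continuous in $k$, positive somewhere because $\eta<\eta^*(p)$, and negative at $k=\pi$. It thus takes every sufficiently small positive value. The two roots of $\beta v-v^2=-Q$ have opposite signs, so the two signs of $u$ realize the two controllers. Their cost is $2mV(u_0)$ by (3). ∎

## IV. Conclusion

For system (1) under Assumption 1, we determined, up to a discrete set, the decay rates at which a Dirichlet input can sustain a given share of the decay of the $L^2$ energy. When $\mathcal R'(0)=0$, this gives exact thresholds. Every gain proposed in [1] exceeds the threshold for quadratic convection, and every gain $m\ge\sqrt{2+2\sqrt2}$ exceeds it for counter-convection. In these cases, the formal optimal cost cannot even be approached from a nonzero state.

We have not estimated the size of the gap in (6), or settled the borderline shares for nonlinear equations. For weighted norms, we have only excluded superexponential convergence, and the exact thresholds remain to be found.
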